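\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\tm}{\tilde\mu}
\newcommand{\tn}{\tilde\nu}

\title{Linear, Riccati and universal matrix inverse completion\\ problems with at most seven unknown blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kronewitter studied the 31,824 problems of completing a $3\times3$ block matrix and its inverse when seven blocks are unknown and the other eleven are known and invertible. He found decoupled systems of equations for most of them. For one he found explicit formulas, under an extra invertibility hypothesis.

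We determine how simple the solution sets can be, over any infinite field and for square blocks of arbitrary common size. In 31,356 cases the completions are the invertible matrices in an affine space. In 36 cases, all equivalent to Kronewitter's example, they are governed by one Riccati equation. The remaining 432 cases are universal: every affine variety occurs as the set of completions, and deciding whether rational data have a real completion is $\exists\R$-complete.

Universality persists under every additional invertibility hypothesis that some solvable instance satisfies. Hence no such hypothesis yields explicit formulas in these cases. The classification covers all $n\times n$ block problems with $n\ge3$, invertible known blocks and at most seven unknown blocks. Among them, universality first occurs with six unknown blocks.
\end{abstract}

\section{The problem}

Suppose that some blocks of two square block matrices $A$ and $B$ are prescribed. The inverse completion problem asks for values of the other blocks such that
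\begin{equation}\label{inv}
AB=I\quad\text{and}\quad BA=I .
\end{equation}
We ask how complicated the set of answers can be when few blocks are missing.

\subsection{A sample problem}

Given invertible matrices $k_1,\dots,k_{12}$, find $u_1,\dots,u_6$ for which
\begin{equation}\label{sample}
A=\begin{pmatrix}u_1&k_1&k_2\\k_3&u_2&k_4\\k_5&k_6&u_3\end{pmatrix},\qquad
B=\begin{pmatrix}u_4&k_7&k_8\\k_9&u_5&k_{10}\\k_{11}&k_{12}&u_6\end{pmatrix}
\end{equation}
satisfy (\ref{inv}). We return to this example in Section~\ref{sec:answer}.

\subsection{The general problem}

Throughout, $\F$ is an infinite field, and algebras are associative with unit. The matrices $A=(a_{ij})$ and $B=(b_{ij})$ have $n$ block rows and $n$ block columns. Rows and columns always mean block rows and block columns.

A \textbf{configuration} consists of the sets $U_A$ and $U_B$ of unknown positions. An \textbf{instance} consists of a block size $m$ and an \emph{invertible} matrix in $M_m(\F)$ for each known position. For an $\F$-algebra $S$, an \textbf{$S$-completion} is a choice of the unknown blocks in $M_m(S)$ satisfying (\ref{inv}). A \textbf{completion} is an $\F$-completion.

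\subsection{Earlier work}

Completions with prescribed blocks in the inverse were studied by Fiedler and Markham \cite{FM}. Barrett, Lundquist, Johnson and Woerdeman \cite{BLJW} reduced a $2\times2$ block problem to an equation of Riccati type.

Kronewitter \cite{K} applied noncommutative Gr\"obner bases to the $\binom{18}{7}=31{,}824$ configurations with $n=3$ and seven unknown blocks. He set aside the \emph{strongly undetermined} ones, in which some block of $AB$ or $BA$ involves only unknowns. His Theorem~1 decouples the equations of the others, apart from one exceptional configuration and its permutations. His Theorem~2 treats
\begin{equation}\label{kron}
A=\begin{pmatrix}a&\underline t&b\\\underline u&c&\underline v\\d&\underline w&e\end{pmatrix},\qquad
B=\begin{pmatrix}\underline x&f&g\\h&\underline y&i\\j&k&\underline z\end{pmatrix},
\end{equation}
where the unknowns are underlined. Assuming that $\left(\begin{smallmatrix}a&b\\d&e\end{smallmatrix}\right)$ is invertible, it gives a formula for every unknown. Section~3.6 of \cite{K} presents the choice of such a hypothesis as the typical way to sharpen the computer's output.

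The closest lower bound we know is due to Bjerkevik, Botnan and Kerber \cite{BBK}. They proved that solving $AB=I$ with prescribed zero entries is NP-complete over finite fields. There the pattern is part of the input. We know of no earlier universality theorem for a fixed configuration.

Universality theorems for other problems go back to Mn\"ev \cite{Mn}. We borrow the idea of storing polynomial equations in a quiver representation from the work of Reineke \cite{Re} and Ringel \cite{Ri} on quiver Grassmannians. Our three classes are modelled on the division of matrix problems into finite, tame and wild type \cite{Dr}.

\section{The forms of the solution}

\subsection{Linear and Riccati solutions}

\begin{defn}
A configuration is \textbf{linear} if, for every instance, either the matrices $A$ or the matrices $B$ that occur in completions are exactly the invertible matrices in some affine subspace of $M_{nm}(\F)$. The subspace may be empty.
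\end{defn}

\begin{defn}
A configuration is of \textbf{Riccati type} if every nonempty set of completions is the image, under an injective affine map, of the solution set of one equation
\[
\zeta C_3\zeta+C_1\zeta+\zeta C_2+C_0=0
\]
in a possibly rectangular matrix $\zeta$.
\end{defn}

\subsection{Universal problems}

\begin{defn}
Let $p\ge1$, and let $f_1,\dots,f_r$ be polynomials of degree at most two in noncommuting variables $z_1,\dots,z_p$. An instance \textbf{realizes} $f_1,\dots,f_r$ if there is an injective affine map $\Phi$, from $\F^p$ to the space of unknown blocks, such that for every $\F$-algebra $S$ the set of $S$-completions is
\[
\{\Phi(z): z\in S^p,\ f_1(z)=\dots=f_r(z)=0\}.
\]
A configuration is \textbf{universal} if every such system is realized by one of its instances.
\end{defn}

By naming subproducts, one can give every finitely presented algebra relations of degree at most two. So in a universal configuration the completions of a suitable instance correspond to the representations of any given finitely presented algebra. Taking commutative algebras, we obtain every affine scheme of finite type over $\F$ as a scheme of completions.

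\subsection{Invertibility hypotheses}

\begin{defn}
A \textbf{hypothesis} is a square matrix $\Theta$ whose entries are polynomials over $\F$ in the known blocks and their inverses. An instance \textbf{satisfies} $\Theta$ if it makes $\Theta$ invertible. We call $\Theta$ \textbf{admissible} if it is satisfied by at least one instance that has a completion.
\end{defn}

The hypothesis in Theorem~2 of \cite{K} has this form. Finitely many hypotheses can be merged into one block diagonal matrix. The empty assumption $\Theta=(1)$ is admissible.

\subsection{The answer to the sample problem}\label{sec:answer}

Five of the unknowns in (\ref{sample}) are affine functions of $u_1$. After substitution, only equations in $u_1$ and the knowns remain. In the language of \cite{K}, the problem can be \emph{weakly formally decoupled}. Nevertheless it is universal, and it stays universal under every admissible hypothesis.

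\section{Main results}

\subsection{Equivalent configurations}

Two configurations are \textbf{equivalent} if they are related by the substitutions $(A,B)\mapsto(\Pi^{-1}A\Psi,\Psi^{-1}B\Pi)$, where $\Pi,\Psi$ are block permutation matrices, and $(A,B)\mapsto(B,A)$. These substitutions preserve the properties defined above. A \textbf{transversal} is a set of $n$ positions, one in each row and one in each column.

\subsection{The classification}

\begin{thm}\label{class}
Let $\F$ be infinite and $n\ge3$. Consider a configuration with at most seven unknown blocks, the known blocks being invertible.
\begin{enumerate}
\item If $n=3$ and each of $U_A$, $U_B$ contains a transversal, then the configuration is universal. It can also be weakly formally decoupled.
\item If the configuration is equivalent to {\rm(\ref{kron})}, then it is of Riccati type, and it is neither linear nor universal.
\item Every other configuration is linear and is not universal.
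\end{enumerate}
For $n=3$ and exactly seven unknown blocks, these classes contain $432$, $36$ and $31{,}356$ configurations respectively. With six unknown blocks there are $36$ universal configurations, and with fewer there are none.
\end{thm}

The strongly undetermined configurations and the exceptional configuration of \cite{K} all belong to class~3. The universal ones are all among those that \cite{K} decouples.

\subsection{The universal configurations in detail}

\begin{thm}\label{univ}
Let $\F$ be infinite. Fix a configuration in class~1 of Theorem~\ref{class} and an admissible hypothesis $\Theta$. Then every system $f_1,\dots,f_r$ of degree at most two in $p$ noncommuting variables is realized by an instance that satisfies $\Theta$ and has block size $O(p^2)$. If $\F=\Q$, such an instance can be computed in deterministic polynomial time.
\end{thm}

\begin{cor}\label{noformula}
For a configuration in class~1, no admissible hypothesis allows all the unknown blocks to be expressed as functions of the known blocks.
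\end{cor}

Indeed, the system with $p=1$ and $r=0$ gives an instance that satisfies the hypothesis and has infinitely many completions. Thus Theorem~2 of \cite{K} has no analogue for any of these 432 configurations.

\subsection{Computing completions}

The class $\exists\R$ consists of the problems that reduce in polynomial time to the solvability of polynomial systems over $\R$. Systems of quadratic equations are complete for it; see \cite{SCM}.

\begin{cor}\label{complexity}
Fix a configuration as in Theorem~\ref{class}. Let the input be a rational instance of arbitrary block size, and let $K$ be $\Q$, $\R$ or $\C$.
\begin{enumerate}
\item[(a)] In class~3, the existence of a $K$-completion does not depend on $K$, and it can be decided in randomized polynomial time.
\item[(b)] In class~1, the existence of a $K$-completion is polynomial-time equivalent to the solvability over $K$ of systems of quadratic equations with rational coefficients. For $K=\R$ it is $\exists\R$-complete. For $K=\Q$ it is computably equivalent to Hilbert's tenth problem over $\Q$.
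\item[(c)] In class~1, no algorithm decides whether there is an $N\ge1$ such that the instance obtained by tensoring each known block with $I_N$ has a $K$-completion.
\end{enumerate}
Parts (b) and (c) remain true for inputs satisfying any fixed admissible hypothesis over $\Q$.
\end{cor}

\subsection{The scope of the results}

Classes~2 and~3 describe matrix solutions. We make no claim about Gr\"obner bases of the corresponding ideals in the free algebra. We also do not treat finite fields, singular known blocks, $n=2$, or eight or more unknown blocks. None of the proofs relies on machine computation.

\section{Solving the completion problems}

\subsection{Determined blocks}

Call a block \textbf{determined} if it equals one fixed polynomial in the known blocks and their inverses in every completion of every instance. Known blocks are determined. The next two lemmas also hold with rows and columns interchanged, and with $A$ and $B$ interchanged.

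\begin{lem}\label{peel}
Suppose that some column of $B$ is entirely known. If all blocks but one in a row of $A$ are determined, then so is the last one.
\end{lem}

\begin{proof}
Let column $l$ of $B$ be known, and let $a_{ij}$ be the last block. In the equation $(AB)_{il}=\delta_{il}I$, the coefficient $b_{jl}$ of $a_{ij}$ is known and hence invertible.
\end{proof}

\begin{lem}\label{rect}
Suppose that all blocks of $A$ outside a rectangle $\mathcal I\times\mathcal J\subseteq U_A$ are determined. Then the configuration is linear. The case $\mathcal I=\mathcal J=\emptyset$ is allowed.
\end{lem}

\begin{proof}
Let $\alpha_i$ ($i\notin\mathcal I$) and $\beta_j$ ($j\notin\mathcal J$) be the determined rows and columns of $A$. Let $e_j$ be the $j$th block column of the identity. In a completion, $B$ is invertible, has its prescribed blocks, and satisfies the linear equations
\[
\alpha_iB=e_i^T\quad(i\notin\mathcal I),\qquad B\beta_j=e_j\quad(j\notin\mathcal J).
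\]
Conversely, for any such $B$ the matrix $B^{-1}$ has the rows $\alpha_i$ and the columns $\beta_j$. These contain all known positions of $A$.
\end{proof}

\subsection{The linear configurations}\label{sec:linear}

We show that every configuration outside classes~1 and~2 is linear. We may assume $|U_B|\le|U_A|$, so that $|U_B|\le3$. If $|U_B|\le1$, then $U_B$ is a rectangle and Lemma~\ref{rect} applies. So assume $|U_B|\ge2$, which gives $|U_A|\le5$.

\medskip\noindent\emph{Case 1: $B$ has a known row and a known column.}
Regard $U_A$ as the edge set of a bipartite graph on the rows and columns. Repeatedly delete an edge that has an end of degree one. Each deleted block is determined, by Lemma~\ref{peel}. What remains has at most five edges and no vertex of degree one, so it is empty or a 4-cycle. Lemma~\ref{rect} applies.

\medskip
In all other cases $U_B$ meets every row or every column. Hence $n=|U_B|=3$ and $|U_A|\le4$.

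\medskip\noindent\emph{Case 2: $U_B$ is not a transversal.}
Transposition preserves linearity, so we may assume that $U_B$ meets every row. If it lies in one column, it is a rectangle. Otherwise it meets exactly two columns, and the third column of $B$ is known. Then every unknown that is alone in its row of $A$ is determined.

If at most one row of $A$ has two or more unknowns, Lemma~\ref{rect} applies to the unknowns in that row. Otherwise two rows of $A$ have two unknowns each, and the third row is known. The unknown of $B$ that is alone in its column is then determined. The other two unknowns of $B$ form a rectangle.

\medskip\noindent\emph{Case 3: $U_B$ is a transversal.}
We may take $U_B$ to be the diagonal. If $A$ has a known row or a known column, then all of $B$ is determined. So suppose that $U_A$ meets every row and every column.

Outside class~1, $U_A$ contains no transversal. By the Frobenius--K\"onig theorem, $A$ then has a known $2\times2$ submatrix, complementary to some position $(i,j)$. Therefore $U_A$ consists of the four positions other than $(i,j)$ in row $i$ and column $j$. If $i=j$, the configuration is equivalent to (\ref{kron}).

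If $i\ne j$, we may assume $(i,j)=(1,2)$. The unknowns of $A$ are $a_{11},a_{13},a_{22},a_{32}$. Subtracting $a_{31}a_{21}^{-1}$ times row~2 of $A$ from row~3 gives a row $(0,w,\Delta)$, where $\Delta=a_{33}-a_{31}a_{21}^{-1}a_{23}$ is known. From $AB=I$ we get
\[
wb_{21}+\Delta b_{31}=0,\qquad wb_{23}+\Delta b_{33}=I,
\]
and so $\Delta(b_{33}-b_{31}b_{21}^{-1}b_{23})=I$. Thus a completion requires $\Delta$ to be invertible, and $b_{33}=\Delta^{-1}+b_{31}b_{21}^{-1}b_{23}$. The equations for $(AB)_{23}$, $(AB)_{33}$, $(BA)_{31}$ and $(BA)_{33}$ now give $a_{22}$, $a_{32}$, $a_{11}$ and $a_{13}$. There is at most one completion, so this configuration is linear too. \qed

\subsection{Kronewitter's configuration}\label{sec:riccati}

In this subsection the letters have the meanings given in (\ref{kron}). Put
\[
\Delta=e-da^{-1}b,\qquad q_1=I+(\Delta j+da^{-1})h^{-1}i,\qquad q_2=I+kf^{-1}(g\Delta+a^{-1}b).
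\]
Up to notation, the following lemma is the computer-assisted step in the proof of Theorem~2 of \cite{K}. We give a direct proof.

\begin{lem}\label{three}
In a completion of {\rm(\ref{kron})}, all unknowns are affine functions of $z$. A matrix $z$ occurs in a completion if and only if
\begin{equation}\label{zeq}
zez+zdg+(jb-I)z+jag-kci=0,\qquad \Delta z=q_1,\qquad z\Delta=q_2 .
\end{equation}
\end{lem}

\begin{proof}
Let $E=AB-I$ and $E'=BA-I$, so that $EA=AE'$ and $BE=E'B$. Setting
\[
E_{13},\quad E_{33},\quad E'_{31},\quad E'_{33},\quad E'_{11},\quad E_{22}
\]
equal to zero expresses $t,w,u,v,x,y$, in turn, as affine functions of $z$. With these values,
\[
w-da^{-1}t=(I-\Delta z)i^{-1},\qquad v-ua^{-1}b=k^{-1}(I-z\Delta).
\]
Substitution shows that the three equations (\ref{zeq}) are respectively equivalent to
\[
E_{23}=0,\qquad E_{31}-da^{-1}E_{11}=0,\qquad E'_{13}=0 .
\]
In particular they are necessary.

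Suppose that they hold. Column~3 of $E$ vanishes, hence so does column~3 of $E'B$. This gives $E'_{12}i=E'_{32}i=0$. So rows~1 and~3 of $E'$ vanish, and therefore rows~1 and~3 of $BE$ vanish. It follows that column~1 of $E$ is annihilated by the first factor in
\[
\begin{pmatrix}x&f&g\\j&k&z\\-da^{-1}&0&I\end{pmatrix}
\begin{pmatrix}a&0&0\\u&I&0\\d&0&I\end{pmatrix}
=\begin{pmatrix}I&f&g\\0&k&z\\0&0&I\end{pmatrix}.
\]
That factor is invertible, so $E_{21}=0$. Now row~2 of $E$ vanishes, and $EA=AE'$ shows that $c$ annihilates row~2 of $E'$. Hence $E'=0$, and then $E=0$.
\end{proof}

\noindent\emph{The configuration is of Riccati type.}
We use the standard correspondence between Riccati equations and invariant subspaces \cite{LR}. The graphs $G=\operatorname{im}\binom{I}{z}$ are the complements of $V=0\oplus\F^m$ in $\F^{2m}$. Equations (\ref{zeq}) say that $G$ is invariant under
\[
H=\begin{pmatrix}dg&e\\kci-jag&I-jb\end{pmatrix}
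\]
and that $\operatorname{im}\binom{\Delta}{q_2}\subseteq G\subseteq\ker(-q_1\ \ \Delta)$. Let $W_0$ be the smallest $H$-invariant subspace containing this image. Let $W_1$ be the largest $H$-invariant subspace contained in this kernel.

Suppose that there is a solution $G_0$. Then $W_0\subseteq G_0\subseteq W_1$, so $W_0\cap V=0$ and $W_1+V=\F^{2m}$. Consequently $G\mapsto G/W_0$ matches the solutions with the $H$-invariant complements of
\[
\bar V=\big((V\cap W_1)+W_0\big)/W_0\quad\text{in}\quad \bar W=W_1/W_0 .
\]
Write such a complement as the graph of a map $\zeta:G_0/W_0\to\bar V$. Invariance is then one Riccati equation for $\zeta$, and $z$ is an injective affine function of $\zeta$.

\medskip\noindent\emph{Its solution sets are unirationally covered.}
Let $\F$ be algebraically closed, and view $\bar W$ as an $\F[H]$-module. Its submodules have finitely many isomorphism types $L$. The complements of $\bar V$ of type $L$ are the images of those $\varphi\in\Hom_{\F[H]}(L,\bar W)$ for which $L\to\bar W/\bar V$ is bijective. These $\varphi$ form an open subset of a vector space, and $\zeta$ depends regularly on $\varphi$. Therefore:
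\begin{equation}\label{cover}
\parbox{0.82\textwidth}{over an algebraically closed field, the set of completions is a finite union of regular images of open subsets of affine spaces.}
\end{equation}

\noindent\emph{It is not linear.}
Take $m=1$, $a=b=d=e=i=k=1$, $f=h=-1$, $g=j=\lambda$ and $c=\lambda$, with $\lambda\ne0$. Then $\Delta=q_1=q_2=0$, and (\ref{zeq}) becomes $(z+\lambda)(z+\lambda-1)=0$. There are exactly two completions. Over an infinite field, however, the number of invertible matrices in an affine subspace is $0$, $1$ or infinite. \qed

\subsection{Proof of Theorem~\ref{univ}}

We arrange the known blocks so that the linear equations in (\ref{inv}) leave two module homomorphisms free. The remaining equations will prescribe their composite.

Up to equivalence, $U_B$ is the diagonal. The set $U_A$ contains a transversal $\{(1,1'),(2,2'),(3,3')\}$, where $i\mapsto i'$ is a permutation, and at most one further position. After a simultaneous relabelling of all indices, that position, if present, is $(3,2')$. Let $P$ be the $3\times3$ permutation matrix with ones at the positions $(i,i')$.

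\subsubsection{Nine linear equations}

Let $\mathcal L$ be the part of (\ref{inv}) that concerns the blocks
\[
(AB)_{il}\ \ (i=1,2;\ l\ne i'),\qquad (BA)_{li'}\ \ (i=1,3;\ l\ne i),\qquad (AB)_{31'} .
\]
The matrix $P$ vanishes at all these positions. The equations $\mathcal L$ are linear in the unknowns. Denote by $x_i$, $x_*$ and $y_l$ the differences between two solutions in the blocks $a_{ii'}$, $a_{32'}$ and $b_{ll}$. Then
\begin{align}
x_ib_{i'l}+a_{il}y_l&=0&&(i=1,2;\ l\ne i'),\label{h1}\\
b_{li}x_i+y_la_{li'}&=0&&(i=1,3;\ l\ne i),\label{h2}\\
x_3b_{3'1'}+x_*b_{2'1'}+a_{31'}y_{1'}&=0 .\label{h3}
\end{align}
All coefficients here are known blocks. If $a_{32'}$ is known, then $x_*=0$.

Starting from $x_1$, equations (\ref{h1}) give $y_{2'}$, $y_{3'}$, $x_2$ and $y_{1'}$. Then (\ref{h2}) gives $x_3$, and (\ref{h3}) gives $x_*$. So \emph{a solution of {\rm(\ref{h1})--(\ref{h3})} is determined by $x_1$}. The same steps, applied to $\mathcal L$ itself, express every unknown as a polynomial in $a_{11'}$, the knowns and their inverses. This is the weak formal decoupling asserted in Theorem~\ref{class}.

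Let $l$ be the smallest index outside $\{1,1'\}$, and put
\[
\mu=a_{1l}b_{l1},\qquad \tm=b_{1'l}a_{l1'} .
\]
If $1'=1$, put $\nu=a_{13}b_{31}$ and $\tn=b_{13}a_{31}$. If $1'\ne1$, put
\[
\nu=a_{13'}a_{23'}^{-1}a_{21'}b_{1'1},\qquad \tn=b_{1'3'}b_{2'3'}^{-1}b_{2'1'}a_{1'1'} .
\]
These expressions involve only known blocks. We claim that
\begin{equation}\label{syl}
x_1\tm=\mu x_1,\qquad x_1\tn=\nu x_1 .
\end{equation}
Indeed, $x_1\tm=-a_{1l}y_la_{l1'}=\mu x_1$, and the same calculation treats $\nu$ when $1'=1$. When $1'\ne1$,
\begin{align*}
x_1\tn&=-a_{13'}y_{3'}b_{2'3'}^{-1}b_{2'1'}a_{1'1'}
=a_{13'}a_{23'}^{-1}x_2b_{2'1'}a_{1'1'}\\
&=-a_{13'}a_{23'}^{-1}a_{21'}y_{1'}a_{1'1'}=\nu x_1 .
\end{align*}

For an algebra $\Gamma$ and $M\in\GL_3(\Gamma)$, define $\mu(M),\tm(M),\nu(M),\tn(M)$ by the same formulas with $A=M$ and $B=M^{-1}$, whenever the inverses in them exist. The $(j,i')$ entry of $M^{-1}P$ is $b_{ji}$, and the $(i',j)$ entry of its inverse is $a_{ij}$. Hence
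\begin{equation}\label{shift}
\tm(M^{-1}P)=\mu(M),\qquad \tn(M^{-1}P)=\nu(M).
\end{equation}

\begin{lem}\label{section}
If $g,h\in\Gamma$ and $g$ is a unit, then there is an $M\in\GL_3(\Gamma)$ with $\tm(M)=g$ and $\tn(M)=h$.
\end{lem}

\begin{proof}
According as $1'=1$ or $1'\ne1$, let $M^{-1}$ be
\[
\begin{pmatrix}1-g-h&g&h\\1&-1&0\\1&0&-1\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}1-2g&g&g\\h&-g-h&g\\1&-1&0\end{pmatrix}.
\]
In the second matrix, rows and columns are listed in the order $1',2',3'$. Adding the last two columns to the first shows that each matrix is invertible. It also shows that every entry of column $1'$ of $M$ is $1$. The values of $\tm$ and $\tn$ can now be read off.
\end{proof}

\subsubsection{Three modules}

We may assume that $1,f_1,\dots,f_r$ are linearly independent. To arrange this, discard redundant relations. If $1$ lies in the span of the relations, use instead the relations $z_1$ and $z_1^2-1$, which generate the same ideal. In particular $r=O(p^2)$.

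Put $z_0=1$ and write $f_k=\sum_{i,j=0}^pf_k^{ij}z_iz_j$. Consider the bilinear system
\begin{equation}\label{bil}
\xi_0\eta_0=1,\qquad \xi_i\eta_0-\xi_0\eta_i=0\ \ (1\le i\le p),\qquad
\sum_{i,j}f_k^{ij}\xi_i\eta_j=0\ \ (1\le k\le r).
\end{equation}
In any algebra, its solutions with $\eta_0=1$ are exactly the vectors $\xi=\eta=(1,z_1,\dots,z_p)$ with $f_1(z)=\dots=f_r(z)=0$.

Write (\ref{bil}) as $\sum\xi_i\eta_jc_{ij}=c$, with $c,c_{ij}\in Z=\F^{1+p+r}$. The substitution $\xi_i=\eta_i=z_i$ sends the left sides of (\ref{bil}) to $1,0,\dots,0,f_1,\dots,f_r$. The $p$ forms sent to zero are clearly independent. So all the left sides are linearly independent, and the $c_{ij}$ span $Z$.

Let $Q$ be the quiver with arrows
\[
1\to u_i\to2\to w_j\to3\to4\qquad(0\le i,j\le p).
\]
Define three representations by the following table.
\[
\begin{array}{c|cccccc}
&1&u_i&2&w_j&3&4\\\hline
N_1^0&\F&\F&\F^{p+1}&\F^{p+1}&Z&0\\
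N_2^0&0&0&\F&\F&\F^{p+1}&\F\\
N_3^0&0&0&0&0&\F&0
\end{array}
\]
Let $\epsilon_0,\dots,\epsilon_p$ be the standard basis of $\F^{p+1}$. The arrows act as follows.
\begin{itemize}
\item In $N_1^0$, the arrows $1\to u_i$ and $2\to w_j$ are identities. The arrow $u_i\to2$ sends $1$ to $\epsilon_i$, and $w_j\to3$ sends $\epsilon_i$ to $c_{ij}$.
\item In $N_2^0$, the arrows $2\to w_j$ are identities. The arrow $w_j\to3$ sends $1$ to $\epsilon_j$, and $3\to4$ takes the $0$th coordinate.
\end{itemize}

Since $\Theta$ is admissible, some instance satisfies it and has a completion. Let $m_0$ be the block size of that instance. With $\F Q$ the path algebra, put
\[
\Gamma=M_{m_0}(\F)\otimes\F Q,\qquad N_s=\F^{m_0}\otimes N_s^0 .
\]
Let $J$ be the nilpotent ideal generated by the arrows. Then $\Gamma/J$ is a product of copies of $M_{m_0}(\F)$, one for each vertex $v$. We write $g(v)$ for the component of $g\in\Gamma$ at $v$, and likewise for matrices over $\Gamma$.

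The representation $N_t^0$ is generated by its one-dimensional space at the vertex $t$. Hence $N_t/JN_t$ is the simple module at $t$. Homomorphisms between the $N_s$ are those between the $N_s^0$, tensored with $I_{m_0}$. We need three families of them.
\begin{itemize}
\item The homomorphisms $\xi:N_2\to N_1$ correspond to the vectors $(\xi_0,\dots,\xi_p)\in\F^{p+1}$ at vertex~2. At vertex~3, $\xi$ sends $\epsilon_j$ to $\sum_i\xi_ic_{ij}$.
\item The homomorphisms $\eta:N_3\to N_2$ correspond to the vectors $(0,\eta_1,\dots,\eta_p)$ at vertex~3. The $0$th coordinate must vanish because of the arrow $3\to4$.
\item Every vector of $Z$ gives a homomorphism $N_3\to N_1$. Let $\gamma$ be the one given by $c$.
\end{itemize}
Let $\omega:N_3\to N_2$ be the linear map given by the vector $\epsilon_0$ at vertex~3. It is not a homomorphism, but every $\xi\omega$ is one. The map
\begin{equation}\label{rho}
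\rho=\gamma-\xi(\eta+\omega)
\end{equation}
is the homomorphism given by $c-\sum\xi_i\eta_jc_{ij}$, where $\eta_0=1$.

\subsubsection{A generic matrix}

For $M\in\GL_3(\Gamma)$, put $M_1=PM^{-1}$, $M_2=M$ and $M_3=M^{-1}P$. Thus
\begin{equation}\label{chain}
M_1M_2=M_2M_3=P .
\end{equation}

\begin{lem}\label{generic}
There is an $M\in\GL_3(\Gamma)$ with the following properties.
\begin{enumerate}
\item[(G1)] All entries of $M_s$ and $M_s^{-1}$ are units, for $s=1,2,3$.
\item[(G2)] The elements $\tm(M_t)$ and $\tn(M_t)$ generate $\Gamma$, for $t=1,2,3$.
\item[(G3)] If $s,t\in\{1,2,3\}$, $t\ne s+1$, and $N_s$ is nonzero at $v$, then $\tm(M_t)(t)$ and $\mu(M_s)(v)$ have coprime characteristic polynomials.
\item[(G4)] For all $s$ and $v$, the blocks of $M_s(v)$ and $M_s(v)^{-1}$ in the known positions satisfy $\Theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix the indices in one of these conditions. The condition is then Zariski open in the affine space $M_3(\Gamma)$. Since $\F$ is infinite, it is enough to find one point satisfying each condition separately. We call such a point a witness. Each map $M\mapsto M_s$ is an automorphism of the variety $\GL_3(\Gamma)$, so we may prescribe any one $M_s$.

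For (G1), take a matrix in $\GL_3(\F)$ such that neither it nor its inverse has a zero entry. For (G4), let every $M_s(v)$ be the matrix $A$ from a completion of the instance that satisfies $\Theta$.

For (G2), let $E_{ij}$ be the matrix units and $e_v$ the vertex idempotents. Put
\[
g=\sum_{i,v}\lambda_{iv}\,E_{ii}\otimes e_v,\qquad
h=\Big(\sum_{i,j}E_{ij}\Big)\otimes\Big(1+\sum_{\text{arrows }\alpha}\alpha\Big),
\]
where the scalars $\lambda_{iv}$ are distinct and nonzero. Each idempotent $E_{ii}\otimes e_v$ is a polynomial in $g$. Since $Q$ has no loops or multiple arrows, multiplying $h$ on both sides by these idempotents gives every $E_{ij}\otimes e_v$ and every $E_{ij}\otimes\alpha$. So $g$ and $h$ generate $\Gamma$, and Lemma~\ref{section} supplies a witness.

For (G3), take each $M(v)$ in $\GL_3(\F)\otimes I_{m_0}$. The two matrices to be compared are then scalar. If $v\ne t$, they depend on different components of $M$, and the first takes every nonzero value by Lemma~\ref{section}.

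If $v=t$, the table shows that $s\le t$. So $s=t$ or $(s,t)=(1,3)$. In the second case (\ref{shift}) gives $\mu(M_1)=\tm(M_2)$ and $\tm(M_3)=\mu(M_2)$. In both cases, therefore, we only need a matrix in $\GL_3(\F)$ at which $\mu\ne\tm$. Since $l\ne1$, there is a permutation matrix with $a_{1l}=1$ and $a_{l1'}=0$. It has $\mu=1$ and $\tm=0$.
\end{proof}

\subsubsection{The instance}

Fix $M$ as in Lemma~\ref{generic}. The blocks of our instance act on $N=N_1\oplus N_2\oplus N_3$, so
\[
m=m_0\big((p+2)(p+5)+r\big)=O(p^2).
\]
It is convenient to regroup $N^3$ as $N_1^3\oplus N_2^3\oplus N_3^3$. We call these three summands \emph{levels}. Matrices over $\Gamma$ act on every level. A linear map $N_t\to N_s$ acts coordinatewise from $N_t^3$ to $N_s^3$. It commutes with $P$, and if it is a homomorphism it commutes with every matrix over $\Gamma$.

With respect to the levels, define
\begin{align*}
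A(\xi,\eta)&=\begin{pmatrix}M_1&\xi P&M_1\gamma P\\0&M_2&(\eta+\omega)P\\0&0&M_3\end{pmatrix},\\
B(\xi,\eta)&=\begin{pmatrix}M_1^{-1}&-\xi&0\\0&M_2^{-1}&-\eta-M_2^{-1}\omega M_2\\0&0&M_3^{-1}\end{pmatrix}.
\end{align*}
In the original block decomposition, $\xi$ and $\eta$ occur only in the blocks $a_{ii'}$ and $b_{ii}$. The blocks in the known positions are thus independent of $\xi$ and $\eta$. They form our instance.

Refine $N_1\subset N_1\oplus N_2\subset N$ by a composition series of each $N_s$. The known blocks become simultaneously block triangular. Their diagonal blocks are the corresponding blocks of $M_s(v)$ and $M_s(v)^{-1}$. By (G1) and (G4), the known blocks are invertible and satisfy $\Theta$.

We next show that
\begin{equation}\label{prod}
A(\xi,\eta)B(\xi,\eta)=B(\xi,\eta)A(\xi,\eta)=
\begin{pmatrix}I&0&\rho P\\0&I&0\\0&0&I\end{pmatrix}.
\end{equation}
By (\ref{chain}), the $(1,2)$ and $(2,3)$ entries of $AB$ are $\xi M_1-M_1\xi$ and $\eta M_2-M_2\eta$. Those of $BA$ are $\xi(M_1^{-1}P-M_2)$ and $\eta(M_2^{-1}P-M_3)$. All four vanish. The $(1,3)$ entry of $BA$ is $\gamma P-\xi(\eta+\omega)P=\rho P$. The $(1,3)$ entry of $AB$ is
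\[
-\xi\eta P+M_1(\gamma-\xi\omega)M_2 .
\]
This also equals $\rho P$, because $\gamma-\xi\omega$ is a homomorphism and $M_1M_2=P$.

The calculation remains valid when the coordinates $\xi_i,\eta_j$ lie in an algebra $S$. They commute with all matrices over $\F$, and they are multiplied only in the order $\xi_i\eta_j$.

\subsubsection{There are no other completions}

\begin{lem}\label{all}
The solutions of $\mathcal L$ for this instance are exactly the pairs $\big(A(\xi,\eta),B(\xi,\eta)\big)$.
\end{lem}

\begin{proof}
These pairs satisfy $\mathcal L$, by (\ref{prod}) and the vanishing of $P$ at the relevant positions. They form an affine space of dimension $2p+1$. Since $x_1$ determines a solution of (\ref{h1})--(\ref{h3}), it suffices to show that the solution space of (\ref{syl}) has dimension at most $2p+1$.

The operators $\mu,\tm,\nu,\tn$ are upper triangular with respect to $N_1\oplus N_2\oplus N_3$. Their diagonal entries are $\mu(M_s),\tm(M_s),\nu(M_s),\tn(M_s)$, acting on $N_s$. Let $H_{st}$ be the space of linear maps $\varphi:N_t\to N_s$ such that
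\[
\varphi\,\tm(M_t)=\mu(M_s)\varphi,\qquad \varphi\,\tn(M_t)=\nu(M_s)\varphi .
\]
Suppose that a solution of (\ref{syl}) has zero $(s,t)$ entry whenever $t-s<\delta$. By triangularity, its $(s,t)$ entries with $t-s=\delta$ lie in $H_{st}$. Filtering by $\delta$, we see that the solution space has dimension at most $\sum_{s,t}\dim H_{st}$.

If $t=s+1$, then (\ref{shift}) and (G2) give $H_{st}=\Hom_\Gamma(N_t,N_s)$. These two spaces have dimensions $p+1$ and $p$.

Let $t\ne s+1$ and $\varphi\in H_{st}$. The kernel of $\varphi$ is invariant under $\tm(M_t)$ and $\tn(M_t)$, so it is a submodule by (G2). Let $\chi$ be the characteristic polynomial of $\mu(M_s)$ on $N_s$. Then
\[
\varphi\,\chi(\tm(M_t))=\chi(\mu(M_s))\,\varphi=0 .
\]
By (G3), $\chi(\tm(M_t))$ acts invertibly on $N_t/JN_t$. Hence $\ker\varphi+JN_t=N_t$. Since $J$ is nilpotent, $\ker\varphi=N_t$. So $H_{st}=0$.
\end{proof}

The system $\mathcal L$ is linear with coefficients in $\F$. Its solutions over any algebra $S$ are therefore the same pairs, with $\xi_i,\eta_j\in S$. By (\ref{prod}), such a pair is an $S$-completion exactly when $\rho=0$. By (\ref{rho}), this says that (\ref{bil}) holds with $\eta_0=1$. So the instance realizes $f_1,\dots,f_r$, with $\Phi$ given by $\xi_0=1$ and $\xi_i=\eta_i=z_i$ for $i\ge1$.

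\subsubsection{Running time}

Let $\F=\Q$. Only the choice of $M$ needs discussion. We have $\dim\Gamma=O(p^2)$, and Lemma~\ref{generic} imposes $O(p)$ conditions. Its proof computes a witness for each of them in polynomial time.

Each condition follows from the nonvanishing of a polynomial on $M_3(\Gamma)$ that has degree $p^{O(1)}$ and is nonzero at the witness. For (G1), (G3) and (G4), use determinants and resultants. For (G2), use the determinant of a set of words in $\tm,\tn$, of length at most $\dim\Gamma$, that form a basis at the witness. In each case, clear denominators and multiply by the determinants that must be nonzero for the inverses to exist.

Pass a polynomial curve through all the witnesses by Lagrange interpolation. On this curve, the product of our polynomials is a nonzero polynomial in one variable of degree $p^{O(1)}$. So one of the first $p^{O(1)}$ integer parameter values satisfies (G1)--(G4). Each value can be tested by linear algebra in polynomial time. This proves Theorem~\ref{univ}. \qed

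\subsection{End of the proof of Theorem~\ref{class}}

Part~1 follows from Theorem~\ref{univ} and the decoupling noted after (\ref{h3}). Sections~\ref{sec:linear} and~\ref{sec:riccati} prove parts~2 and~3, except for the assertion that these configurations are not universal.

Statement (\ref{cover}) holds in class~2, and it holds for a linear configuration by definition. A universal configuration has an instance whose completions over $\overline\F$ form an affine curve of genus one. By L\"uroth's theorem, every rational map from an affine space to such a curve is constant. So (\ref{cover}) fails for that instance.

It remains to count. With seven unknown blocks, a configuration in class~1 is specified by choosing the matrix with four unknowns, a transversal in each matrix, and one extra position. Four positions contain at most one transversal, so there are $2\cdot6\cdot6\cdot6=432$ configurations. A configuration in class~2 is specified by choosing the matrix with three unknowns, its transversal, and the position on it that plays the role of $y$. This gives $2\cdot6\cdot3=36$. With six unknown blocks, class~1 consists of the $6\cdot6$ pairs of transversals. \qed

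\subsection{Proof of Corollary~\ref{complexity}}

(a) Section~\ref{sec:linear} computes in polynomial time either a single candidate or rational equations for the affine subspace. Neither depends on $K$. In the second case, a completion exists exactly when the subspace is nonempty and the determinant does not vanish identically on it. Evaluation at a random rational point tests this.

(b) Equations (\ref{inv}) are quadratic in the unknown entries. For the converse reduction, apply Theorem~\ref{univ} with $\F=\Q$ and $S=K$.

(c) Bridson and Wilton \cite[Theorem A]{BW} proved that no algorithm decides whether a finitely presented group $G$ has a nontrivial finite quotient. Let $g_1,\dots,g_q$ be the given generators of $G$. Form a finitely presented algebra $R$ by adjoining to $\Q[G]$ noncommuting generators $h_1,\dots,h_q$ with the relation $\sum_i(g_i-1)h_i=1$.

A homomorphism $R\to M_N(K)$ with $N\ge1$ gives a nontrivial representation of $G$. Finitely generated linear groups are residually finite, by Malcev's theorem, so $G$ has a nontrivial finite quotient. Conversely, let $\bar G$ be such a quotient, and let $Y$ be the augmentation ideal of $\Q[\bar G]$. Then $Y$ is nonzero and has no nonzero trivial quotient. Hence $\sum_i(g_i-1)Y=Y$, and suitable operators $h_i$ on $Y$ exist.

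Now realize a quadratic presentation of $R$ by Theorem~\ref{univ}. The $K$-completions of the instance tensored with $I_N$ are the $M_N(K)$-completions of the original instance. They correspond to the homomorphisms $R\to M_N(K)$. \qed

\section{Conclusion}

For $n\ge3$, invertible known blocks and at most seven unknown blocks, an inverse completion problem over an infinite field is universal exactly when both matrices contain a transversal of unknowns. Among the other problems, Kronewitter's example is, up to equivalence, the only one that is not linear. One invertibility hypothesis solves that example explicitly. In the universal cases, every admissible hypothesis leaves a problem that can still express an arbitrary system of polynomial equations.

\begin{thebibliography}{99}

\bibitem{BLJW} W. W. Barrett, M. E. Lundquist, C. R. Johnson and H. J. Woerdeman, Completing a block diagonal matrix with a partially prescribed inverse, \emph{Linear Algebra Appl.} 223/224 (1995), 73--87.

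\bibitem{BBK} H. B. Bjerkevik, M. B. Botnan and M. Kerber, Computing the interleaving distance is NP-hard, \emph{Found. Comput. Math.} 20 (2020); arXiv:1811.09165.

\bibitem{BW} M. R. Bridson and H. Wilton, The triviality problem for profinite completions, \emph{Invent. Math.} 202 (2015); arXiv:1401.2273.

\bibitem{Dr} Yu. A. Drozd, Tame and wild matrix problems, in \emph{Representation Theory II}, Lecture Notes in Math. 832, Springer, 1980.

\bibitem{FM} M. Fiedler and T. L. Markham, Completing a matrix when certain entries of its inverse are specified, \emph{Linear Algebra Appl.} 74 (1986), 225--237.

\bibitem{K} F. D. Kronewitter, Using noncommutative Gr\"obner bases in solving partially prescribed matrix inverse completion problems, \emph{Linear Algebra Appl.} 338 (2001), 171--199; arXiv:math/0101245.

\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}, Oxford University Press, 1995.

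\bibitem{Mn} N. E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in Lecture Notes in Math. 1346, Springer, 1988.

\bibitem{Re} M. Reineke, Every projective variety is a quiver Grassmannian, \emph{Algebr. Represent. Theory} 16 (2013); arXiv:1204.5730.

\bibitem{Ri} C. M. Ringel, Quiver Grassmannians and Auslander varieties for wild algebras, arXiv:1305.4003.

\bibitem{SCM} M. Schaefer, J. Cardinal and T. Miltzow, The existential theory of the reals as a complexity class: a compendium, arXiv:2407.18006.

\end{thebibliography}

\end{document}
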